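\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Wt}{\widetilde{W}}
\newcommand{\WD}{\widetilde{W}_{\Delta}}
\newcommand{\Ht}{\widetilde{H}}
\newcommand{\SD}{S_{\Delta}^{-1}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\nul}{null}

\begin{document}

\title{Spectra of the multilevel FETI-DP and BDDC methods\\[4pt]
\large a short proof by factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Soused\'{\i}k's theorem that the primal multilevel
FETI-DP and the multilevel BDDC preconditioned operators share all eigenvalues
other than zero and one. As in the original setting, the subdomain solves are
exact and the averaging preserves the coarse degrees of freedom. After
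subtracting the identity and factoring out multipliers that have no effect,
the two operators are products of the same two matrices in opposite orders.
The proof uses no property of the coarse solver common to the two methods, so
it covers algebraic multigrid as well, and it shows that the algebraic
multiplicities of these eigenvalues agree.
\end{abstract}

\section{Introduction}

The FETI-DP method of Farhat et al.~\cite{Farhat} and the BDDC method of
Dohrmann~\cite{Dohrmann} are iterative substructuring methods built from the
same components. The first is \emph{dual}, with Lagrange multipliers as
unknowns, and the second is \emph{primal}. For an exact coarse solve, Mandel
et al.~\cite{MDT} showed that the two preconditioned operators have the same
eigenvalues apart from zero and one. Their argument was shortened by Li and
Widlund~\cite{LW} and by Brenner and Sung~\cite{BS}, see also~\cite{MS}.

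With many substructures, the coarse problem is usually solved only
approximately. For BDDC, this led to the three-level method of Tu~\cite{Tu}
and the multilevel method of Mandel et al.~\cite{MSD}. For FETI-DP, Klawonn
and Rheinbach~\cite{KR} placed the approximate solve in a block-triangular
preconditioner for a saddle-point system. Soused\'{\i}k~\cite{Sousedik} took
multilevel BDDC as that solve, called the result \emph{primal multilevel}
FETI-DP, and stated that its eigenvalues other than zero and one are those of
multilevel BDDC~\cite[Theorem~4]{Sousedik}. His argument is the only one we
know of. It verifies two intertwining relations between the BDDC operator and
a diagonal block of the FETI-DP operator, examines the kernels of the two
intertwining maps, and passes from the block to the whole operator by a
discussion of cases. It also relies on an assumption about the multilevel
solver, see Remark~\ref{rem:compare}.

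Our goal is a direct proof in the same setting, that is, with exact subdomain
solves and an averaging that preserves the coarse degrees of freedom. We start
from the transfer operators $B_DSR$ and $E\Ht B^T$ of the two-level theory,
see~\cite{MDT} and \cite[Appendix]{Sousedik}; similar operators appear
in~\cite{SM}, following Fragakis. Their two products are already evaluated
in~\cite[Appendix]{Sousedik}, in the study of the kernels. The new step is to
append a coarse block to each of them. The two products then give the whole
preconditioned operators, for any coarse solver, and it remains to use that
$XY$ and $YX$ have the same nonzero eigenvalues, a familiar tool in this
subject, cf.~\cite{LW}. No intertwining relations, case distinctions, or
hierarchy of spaces are needed, and the two-level theorem is obtained as a
special case.

Section~\ref{sec:model} lists the substructuring components, and
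Section~\ref{sec:methods} defines the two operators. The proof occupies
Section~\ref{sec:analysis} and the Appendix. Section~\ref{sec:examples}
contains two small examples.

\section{Model problem and substructuring components}\label{sec:model}

We adopt the setting of~\cite[Section~2]{Sousedik}. All spaces are
finite-dimensional and Euclidean. Let $U_\Gamma$ be the space of global
interface vectors, $W$ the product of the subdomain interface spaces, and
$\Lambda$ the space of multipliers. The symmetric matrix $S:W\to W$ collects
the subdomain Schur complements, $R:U_\Gamma\to W$ is the restriction to
subdomains, and the interface problem has the positive definite matrix
$\widehat S=R^TSR$. The averaging $E:W\to U_\Gamma$, the jump
$B:W\to\Lambda$, and the weighted jump $B_D:W\to\Lambda$ satisfy
\begin{equation}\label{eq:basic}
ER=I,\qquad BR=0,\qquad Q:=B_D^TB=I-RE .
\end{equation}
In particular, $QR=0$ and $BQ=B$.

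A matrix $C$ evaluates the local coarse degrees of freedom, and a matrix $R_c$
of full column rank maps the global ones, which form the space $U_c$, to the
local ones. As in~\cite[eq.~(4) and the next display]{Sousedik}, the space of
vectors with continuous coarse degrees of freedom is taken to have the two
descriptions
\begin{equation}\label{eq:Wt}
\Wt=\{w\in W: C(I-RE)w=0\}=\{w\in W: Cw\in\range R_c\}.
\end{equation}
This is the sense in which the averaging preserves the coarse degrees of
freedom. Writing $\WD=\nul C$, we read off from the first description that
\begin{equation}\label{eq:incl}
\range R\subset\Wt,\qquad Q\Wt\subset\WD .
\end{equation}
The second one defines the map $J:\Wt\to U_c$ by $Cw=R_cJw$, and
$\nul J=\WD$.

The coarse basis $\Psi$ and the subdomain solve $\SD$ are given by the
nonsingular system
\[
\begin{bmatrix}S&C^T\\ C&0\end{bmatrix}
\begin{bmatrix}\Psi&\SD\\ \ast&\ast\end{bmatrix}
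=\begin{bmatrix}0&I\\ R_c&0\end{bmatrix}.
\]
Thus $\SD$ is symmetric, its range lies in $\WD$, and $J\Psi=I$, so that
$\Wt=\range\Psi\oplus\WD$. Moreover,
\begin{equation}\label{eq:local}
\Psi^TSv=0,\qquad \SD Sv=v\qquad\text{for all }v\in\WD ,
\end{equation}
because $\range S\Psi\subset\range C^T$, and because $(v,0)$ solves the system
with right-hand side $(Sv,0)$.

\section{Inexact and multilevel FETI-DP and BDDC methods}\label{sec:methods}

Let $S_c=\Psi^TS\Psi$ be the coarse matrix, let $M_c:U_c\to U_c$ be an
\emph{arbitrary} linear map used in place of $S_c^{-1}$, and put
\[
\Ht=\Psi M_c\Psi^T+\SD .
\]
The preconditioned BDDC operator is
\begin{equation}\label{eq:P}
P=(E\Ht E^T)(R^TSR).
\end{equation}
The FETI-DP method applies a block-triangular preconditioner, which contains
the Dirichlet preconditioner $M_D=B_DSB_D^T$, to a saddle-point matrix on
$U_c\times\Lambda$. Its preconditioned operator is
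\begin{equation}\label{eq:K}
\begin{aligned}
K&=\begin{bmatrix}M_c&0\\ M_DB\Psi M_c&-M_D\end{bmatrix}
\begin{bmatrix}S_c&\Psi^TB^T\\ B\Psi&-B\SD B^T\end{bmatrix}\\
&=\begin{bmatrix}M_cS_c&M_c\Psi^TB^T\\
M_DB\Psi(M_cS_c-I)&M_DB\Ht B^T\end{bmatrix}.
\end{aligned}
\end{equation}
These are the operators (27) and (26) of~\cite{Sousedik}. When $M_c$ is the
multilevel BDDC preconditioner for $S_c$, with any number of levels, they
belong to the multilevel BDDC and the primal multilevel FETI-DP method,
respectively.

\section{Analysis of the methods}\label{sec:analysis}

Define $T_P:U_\Gamma\to U_c\times\Lambda$ and
$T_D:U_c\times\Lambda\to U_\Gamma$ by
\[
T_P=\begin{bmatrix}J\\ -B_DS\end{bmatrix}R,\qquad
T_D=E\begin{bmatrix}\Psi(M_cS_c-I)&\ \Ht B^T\end{bmatrix}.
\]
The map $T_P$ returns the coarse values and the interface forces of a
continuous vector, and $T_D$ is the second block row of~\eqref{eq:K} with
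$M_DB$ replaced by $E$. The multipliers that have no effect on $\Wt$ form the
subspace
\[
\mathcal N=\{(0,q)\in U_c\times\Lambda:\ q^TBw=0\text{ for all }w\in\Wt\}.
\]

\begin{lemma}\label{lem:factor}
In the setting of Section~\ref{sec:model}, and for every $M_c$,
\[
I+T_DT_P=P,\qquad \range\,(I+T_PT_D-K)\subset\mathcal N .
\]
\end{lemma}

\begin{proof}
The two multiplications are carried out in the Appendix.
\end{proof}

Now let $(0,q)\in\mathcal N$. The columns of $\Psi$ and of the symmetric
matrix $\SD$ lie in $\Wt$, so $\Psi^TB^Tq=0$ and $\SD B^Tq=0$. Hence $K$ and
$T_D$ vanish on $\mathcal N$. By Lemma~\ref{lem:factor}, in a basis that
begins with a basis of $\mathcal N$,
\[
K=\begin{bmatrix}0&\ast\\ 0&G\end{bmatrix},\qquad
I+T_PT_D=\begin{bmatrix}I&\ast\\ 0&G\end{bmatrix},
\]
with the same block $G$. So the characteristic polynomials of $K$ and
$I+T_PT_D$ differ only in the roots zero and one. For any $m\times n$ matrix
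$X$ and $n\times m$ matrix $Y$, the products $XY$ and $YX$ have the same
nonzero eigenvalues with the same algebraic
multiplicities~\cite[Theorem~1.3.22]{HJ}. So the characteristic polynomials of
$I+T_PT_D$ and $I+T_DT_P=P$ differ only in the root one. We have proved the
following.

\begin{theorem}\label{thm:main}
Let the components be as in Section~\ref{sec:model}, in particular
let~\eqref{eq:basic} and~\eqref{eq:Wt} hold, and let $M_c$ be any linear map
on $U_c$. Then the BDDC operator~\eqref{eq:P} and the FETI-DP
operator~\eqref{eq:K} have the same eigenvalues in
$\mathbb C\setminus\{0,1\}$, with the same algebraic multiplicities. This
applies in particular to the multilevel BDDC and primal multilevel FETI-DP
methods.
\end{theorem}

The choice $M_c=S_c^{-1}$ makes~\eqref{eq:K} block triangular and gives the
two-level theorem. Taking for $M_c$ a linear algebraic multigrid cycle
accounts for the agreement observed in~\cite[Fig.~5]{Sousedik}. If $M_c$ is
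symmetric, then $P$ is self-adjoint in the inner product given by
$\widehat S$, and so, under the hypotheses of the theorem, all eigenvalues of
$K$ are real.

\begin{remark}\label{rem:compare}
We have not used~\cite[Assumption~3]{Sousedik}, which asks that $\Ht S=I$ on a
space containing $\Wt$. Read literally, that assumption forces
$M_c=S_c^{-1}$, since $\Ht S\Psi=\Psi M_cS_c$. It serves
in~\cite[Lemma~1]{Sousedik} to compare $P$ with the $(2,2)$ block of $K$, and
the first example below shows that this comparison can fail without it. Also,
the cases discussed after that lemma concern those eigenvectors of $K$ whose
coarse component is an eigenvector of $M_cS_c$. The proof above has neither
restriction.
\end{remark}

\section{Numerical examples}\label{sec:examples}

The two examples can be checked by hand and are not part of the proof. Both
have two subdomains with two interface unknowns each, so $W=\mathbb R^4$, and
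\[
R=\begin{bmatrix}I\\ I\end{bmatrix},\qquad
B=\begin{bmatrix}I&-I\end{bmatrix},\qquad
R_c=\begin{bmatrix}1\\ 1\end{bmatrix},\qquad M_c=1 .
\]

First, take the corner constraint $Cw=(w_1,w_3)$, the weights $E=R^T/2$ and
$B_D=B/2$, and
\[
S=\operatorname{diag}\left(
\begin{bmatrix}2&-1\\ -1&1\end{bmatrix},
\begin{bmatrix}2&1\\ 1&1\end{bmatrix}\right).
\]
Then $\Psi=(1,1,1,-1)^T$ and $S_c=2$, so the coarse solve is inexact, and
\[
P=\begin{bmatrix}4&0\\ 0&1\end{bmatrix},\qquad
K=\left[\begin{array}{c|cc}2&0&2\\ \hline 0&0&0\\ 1&0&3\end{array}\right].
\]
The eigenvalues of $K$ are $0,1,4$, in agreement with
Theorem~\ref{thm:main}, while those of its $(2,2)$ block are $0,3$.

Second, we show that hypothesis~\eqref{eq:Wt} cannot simply be omitted. Take
$S=I$, the average constraint $Cw=\frac12(w_1+w_2,\,w_3+w_4)$, and the weights
$Ew=(w_1,w_4)$ and $B_D^Tp=(0,p_2,-p_1,0)$. Then~\eqref{eq:basic} holds, but
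the two sets in~\eqref{eq:Wt} differ, which is a known effect of weights that
vary along an edge, cf.~\cite{KKR}. Here $\Psi=(1,1,1,1)^T$, $S_c=4$, and
\[
P=\begin{bmatrix}3&2\\ 2&3\end{bmatrix},\qquad
K=\left[\begin{array}{c|cc}4&0&0\\ \hline 0&1&-1\\ 0&-1&1\end{array}\right],
\]
with eigenvalues $1,5$ and $0,2,4$, respectively.

\begin{thebibliography}{99}

\bibitem{BS} Brenner, S.C., Sung, L.Y.: BDDC and FETI-DP without matrices or
vectors. Comput. Methods Appl. Mech. Engrg. \textbf{196}, 1429--1435 (2007)

\bibitem{Dohrmann} Dohrmann, C.R.: A preconditioner for substructuring based
on constrained energy minimization. SIAM J. Sci. Comput. \textbf{25}, 246--258
(2003)

\bibitem{Farhat} Farhat, C., Lesoinne, M., Le~Tallec, P., Pierson, K., Rixen,
D.: FETI-DP: a dual-primal unified FETI method. I. A faster alternative to the
two-level FETI method. Internat. J. Numer. Methods Engrg. \textbf{50},
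1523--1544 (2001)

\bibitem{HJ} Horn, R.A., Johnson, C.R.: Matrix Analysis, 2nd edn. Cambridge
University Press (2013)

\bibitem{KKR} Klawonn, A., K\"uhn, M., Rheinbach, O.: Coarse spaces for
FETI-DP and BDDC methods for heterogeneous problems: connections of deflation
and a generalized transformation-of-basis approach. Electron. Trans. Numer.
Anal. \textbf{52}, 43--76 (2020)

\bibitem{KR} Klawonn, A., Rheinbach, O.: Inexact FETI-DP methods. Internat. J.
Numer. Methods Engrg. \textbf{69}, 284--307 (2007)

\bibitem{LW} Li, J., Widlund, O.B.: FETI-DP, BDDC, and block Cholesky methods.
Internat. J. Numer. Methods Engrg. \textbf{66}, 250--271 (2006)

\bibitem{MDT} Mandel, J., Dohrmann, C.R., Tezaur, R.: An algebraic theory for
primal and dual substructuring methods by constraints. Appl. Numer. Math.
\textbf{54}, 167--193 (2005)

\bibitem{MS} Mandel, J., Soused\'{\i}k, B.: BDDC and FETI-DP under minimalist
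assumptions. Computing \textbf{81}, 269--280 (2007)

\bibitem{MSD} Mandel, J., Soused\'{\i}k, B., Dohrmann, C.R.: Multispace and
multilevel BDDC. Computing \textbf{83}, 55--85 (2008)

\bibitem{Sousedik} Soused\'{\i}k, B.: Inexact and primal multilevel FETI-DP
methods: a multilevel extension and interplay with BDDC. Internat. J. Numer.
Methods Engrg. (2022), doi:10.1002/nme.7057. Our references are to the version
arXiv:2206.03425

\bibitem{SM} Soused\'{\i}k, B., Mandel, J.: On the equivalence of primal and
dual substructuring preconditioners. Electron. Trans. Numer. Anal.
\textbf{31}, 384--402 (2008)

\bibitem{Tu} Tu, X.: Three-level BDDC in three dimensions. SIAM J. Sci.
Comput. \textbf{29}, 1759--1780 (2007)

\end{thebibliography}

\appendix
\section{Appendix}

We prove Lemma~\ref{lem:factor}. For the first product, note that
\[
\Psi(M_cS_c-I)J=\Ht S-I\qquad\text{on }\Wt=\range\Psi\oplus\WD .
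\]
Indeed, by~\eqref{eq:local} both sides vanish on $\WD$, and they agree on
$\range\Psi$ because $J\Psi=I$ and $\SD S\Psi=(\Psi^TS\SD)^T=0$. Since
$\range R\subset\Wt$, we obtain from~\eqref{eq:basic}
\[
T_DT_P=E(\Ht S-I)R-E\Ht Q^TSR=E\Ht(RE)^TSR-I=P-I .
\]

For the second product, let $x=(u,p)$ and put
\[
y=(M_cS_c-I)u+M_c\Psi^TB^Tp,\qquad z=\Psi y+\SD B^Tp\in\Wt .
\]
By the definitions, $Kx=(u+y,\,M_DBz)$, $T_Dx=Ez$, and $Jz=y$. We have
$REz=z-Qz$, and $JQz=0$ by~\eqref{eq:incl}. Therefore
\[
x+T_PT_Dx
=\begin{bmatrix}u+J(z-Qz)\\ p-B_DS(z-Qz)\end{bmatrix}
=Kx+\begin{bmatrix}0\\ p-B_DSz\end{bmatrix}.
\]
The last vector lies in $\mathcal N$: for $w\in\Wt$ we have $Qw\in\WD$, so
\eqref{eq:local} and $BQ=B$ give
\[
(B_DSz)^TBw=z^TSQw=y^T\Psi^TSQw+p^TB\SD SQw=p^TBQw=p^TBw .
\]
This completes the proof.\qed

\end{document}
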